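\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Short Proofs for Optimal Server Selection\\ under Shifted Exponential Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replicating an unfinished task shortens the wait for stragglers, but the extra servers have to be paid for.
Badita, Parag, and Aggarwal quantified this tradeoff for parallel tasks that are forked at fixed instants and have \emph{i.i.d.} shifted exponential execution times.
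We give short, self-contained proofs of their two main theorems.
The first gives the mean service completion time and the mean server utilization cost for any finite number of forks separated by at least the shift.
We derive it from a change of time that makes the completion time of every task exponential, and find that the completion time formula needs no separation.
The second concerns a single fork, and determines the cost-minimizing initial fraction of servers, treated as a real variable.
We derive it by writing the cost as an integral over a sliding window.
Both the convexity of the cost and the threshold on the forking time can then be read from the integrand.
\end{abstract}

\section{Introduction}
A job made of parallel tasks has to wait for its slowest task.
A common remedy is to fork each unfinished task onto additional servers and keep the copy that finishes first.
Early forking reduces the wait, while late forking saves server time.
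A scheduler therefore has to decide how many servers to start, and when.

The authors of~\cite{BPA} studied this question for fixed forking instants and \emph{i.i.d.} shifted exponential execution times.
They obtained two main analytical results.
The \emph{multi-forking theorem}~\cite[Theorem~1]{BPA} gives the mean service completion time and the mean server utilization cost in closed form, provided that the forks are separated by at least the shift.
Its proof integrates a binomial expansion interval by interval, and then simplifies the resulting alternating sums by a recursion on the number of tasks.
The \emph{optimal single forking theorem}~\cite[Theorem~4]{BPA} gives the monotonicity of the two metrics, and shows that the cost-minimizing initial fraction of servers exceeds its least possible value exactly when the fork occurs before a threshold.
Its proof extends over four appendices.
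It uses a second argument by differences in the number of tasks, explicit second derivatives on two ranges of the forking time, and a sign analysis with three auxiliary thresholds.

In this paper, we prove both theorems from the model without these steps.
We measure time by the server time that a task has consumed.
On this clock, after the shift is removed, each task finishes at an exponential time whose distribution is the same for every schedule.
The multi-forking theorem then reduces to one geometric sum and one exponential integral.
For a single fork, we leave that integral unevaluated until the end.
The integrand of its derivative is monotone in the initial fraction and changes sign at most once in time, and these two facts determine the optimum.

\subsection{Related Work}
The authors of~\cite{WJW} analyzed a single fork that is triggered when a given fraction of the tasks has finished.
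A completion-triggered fork for coded subtasks was studied in~\cite{BPA2}.
For replicas with arbitrary start times, the authors of~\cite[Section~4.3]{JSW} wrote the tail of the completion time as a product and the cost as a sum of positive parts, which is also our starting point.
The authors of~\cite[Theorems~1 and~2]{AS} considered one initial copy and one fork at a fixed time.
They observed that the shift only translates the completion time, and that without a shift the mean cost depends on neither the forking time nor the number of replicas.

The closest work is~\cite{BPA}, and we know of no other proof of its two theorems.
Our tail formula and our separation of the start-up cost correspond to its Lemmas~1 and~2.
We also keep its plan of locating the optimum through convexity and the sign of the derivative at the end points.
Our two tools are classical.
The change of time is the cumulative hazard transformation~\cite[Chapter~VI]{Devroye}, and the sliding window argument is an elementary case of the variation diminishing property~\cite{Karlin}.
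Everything that we use is proved below.

\subsection{Main contributions}
All results assume \emph{i.i.d.} shifted exponential execution times and deterministic forking instants.
\begin{enumerate}
\item We give a short proof of the multi-forking theorem (Theorem~\ref{thm:multi}).
The separation of the forks is used only to evaluate the last integral in the cost.
\item We give a short proof of all four parts of the optimal single forking theorem, including its implicit equations (Theorem~\ref{thm:single}).
As in~\cite{BPA}, the initial fraction is a real variable.
We make explicit the range in which the threshold equation has a unique solution, and the degenerate case of at most two servers per task (Remark~\ref{rem:range}).
\item For a single fork with at least three servers per task, the same proof locates the threshold to within one shift.
It also shows that the optimal initial fraction is below one half and is nonincreasing in the forking time (Corollary~\ref{cor:bounds}).
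\end{enumerate}

\subsection{Organization}
Section~\ref{sec:model} fixes the notation.
Section~\ref{sec:analysis} proves the multi-forking theorem, and Section~\ref{sec:opt} treats optimal single forking.
Section~\ref{sec:concl} closes the paper.
The Appendix puts the two implicit equations in the form given in~\cite{BPA}.

\section{System Model}
\label{sec:model}
There are $K\ge1$ tasks, and each has its own $N$ servers.
A schedule consists of instants $0=t_0<t_1<\dots<t_m$ and batch sizes $n_0>0$ and $n_1,\dots,n_m\ge0$ with sum $N$.
At time $t_i$, every unfinished task is started on $n_i$ new servers.
We write $(r)_+\triangleq\max\{r,0\}$ and
\[
N_i\triangleq\sum_{\ell=0}^i n_\ell,\qquad
\tau_i\triangleq\sum_{\ell=0}^i n_\ell(t_i-t_\ell),\qquad
t_{m+1}=\tau_{m+1}\triangleq\infty .
\]
The execution times of all replicas are \emph{i.i.d.} with tail $\bar F(t)=e^{-\mu(t-c)_+}$, where $c>0$ is the shift and $\mu>0$ is the rate.
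Task $k$ completes at the time $S_k$ when its first replica finishes, and its other replicas stop at once.
Each running server costs $\lambda>0$ per unit time.
The service completion time and the server utilization cost are
\[
S\triangleq\max_{1\le k\le K}S_k,\qquad
W\triangleq\frac1K\sum_{k=1}^K W_k,\qquad\text{where}\quad
W_k\triangleq\lambda\sum_{i=0}^m n_i(S_k-t_i)_+ .
\]
By symmetry, $\E W=\E W_1$.

The fastest server in batch $i$ has an execution time with tail $\bar F^{n_i}$.
We take this as the definition of a batch when $n_i$ is not an integer, so that all arguments below hold for real batch sizes.

\section{Analysis}
\label{sec:analysis}
The server time consumed by a task that is still unfinished at time $t$ is
\[
L(t)\triangleq\sum_{i=0}^m n_i(t-t_i)_+,\qquad t\in\R .
\]
This function is continuous and vanishes for $t\le0$.
It satisfies $L(t_i)=\tau_i$ and has slope $N_i>0$ on $(t_i,t_{i+1})$.
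In particular, it is an increasing bijection of $[0,\infty)$ onto itself.
The cost of task $k$ is $W_k=\lambda L(S_k)$.

\subsection{Single Task}
\begin{lem}
\label{lem:clock}
For every $t\in\R$, we have $P\{S_k>t+c\}=e^{-\mu L(t)}$.
The random variables $Y_k\triangleq L(S_k-c)$ are \emph{i.i.d.} exponential with rate $\mu$.
\end{lem}
\begin{proof}
A batch scheduled after the task has completed cannot finish first, so we may include all batches when computing $S_k$.
By independence,
$P\{S_k>t+c\}=\prod_{i}\bar F(t+c-t_i)^{n_i}=e^{-\mu L(t)}$.
For $t\ge0$, this event is $\{Y_k>L(t)\}$, and $L(t)$ takes every value in $[0,\infty)$.
Different tasks use different servers, so the $Y_k$ are independent.
\end{proof}

\subsection{Parallel Tasks}
\begin{prob}
\label{prob:multi}
Given a schedule with $t_i-t_{i-1}\ge c$ for $1\le i\le m$, express $\E S$ and $\E W$ in closed form.
\end{prob}

\begin{thm}[{cf.~\cite[Theorem~1]{BPA}}]
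\label{thm:multi}
For every schedule,
\begin{align}
\E S&=c+\frac1\mu\sum_{k=1}^K\frac1k\left(\frac1{N}+\sum_{i=1}^m\frac{n_i}{N_iN_{i-1}}(1-e^{-\mu\tau_i})^k\right),\label{eqn:ES}\\
\E W&=\frac\lambda\mu+\lambda\sum_{i=0}^m n_i\int_{t_i-c}^{t_i}e^{-\mu L(t)}\,dt .\label{eqn:EWint}
\end{align}
Under the separation condition of Problem~\ref{prob:multi},
\begin{equation}
\label{eqn:EW}
\E W=\lambda cn_0+\frac\lambda\mu+\frac\lambda\mu\sum_{i=1}^m n_ie^{-\mu\tau_i}\,\frac{e^{\mu N_{i-1}c}-1}{N_{i-1}} .
\end{equation}
\end{thm}
\begin{proof}
Let $Y\triangleq\max_kY_k$, so that $S=c+L^{-1}(Y)$.
The piecewise linear function $L^{-1}$ vanishes at zero and has final slope $1/N$.
At $\tau_i$, its slope drops by $1/N_{i-1}-1/N_i=n_i/(N_iN_{i-1})$.
Therefore,
\begin{equation}
\label{eqn:path}
S=c+\frac YN+\sum_{i=1}^m\frac{n_i}{N_iN_{i-1}}\min\{Y,\tau_i\}.
\end{equation}
For $0\le\tau\le\infty$, Lemma~\ref{lem:clock} and the substitution $q=1-e^{-\mu y}$ give
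\[
\E\min\{Y,\tau\}
=\int_0^\tau\left(1-(1-e^{-\mu y})^K\right)dy
=\frac1\mu\int_0^{1-e^{-\mu\tau}}\frac{1-q^K}{1-q}\,dq
=\frac1\mu\sum_{k=1}^K\frac{(1-e^{-\mu\tau})^k}{k}.
\]
Taking means in~\eqref{eqn:path}, with $\tau=\infty$ for the term $Y/N$, we get~\eqref{eqn:ES}.

For the cost, we have
\[
\frac{W_1}\lambda-Y_1
=\sum_{i=0}^m n_i\big[(S_1-t_i)_+-(S_1-c-t_i)_+\big]
=\sum_{i=0}^m n_i\int_{t_i-c}^{t_i}\mathbf 1_{\{S_1>t+c\}}\,dt .
\]
Taking means and using Lemma~\ref{lem:clock}, we get~\eqref{eqn:EWint}.
The integral for $i=0$ equals $c$.
If $t_i-t_{i-1}\ge c$, then $L(t)=\tau_i-N_{i-1}(t_i-t)$ on $[t_i-c,t_i]$, so the $i$th integral equals $e^{-\mu\tau_i}(e^{\mu N_{i-1}c}-1)/(\mu N_{i-1})$.
This is~\eqref{eqn:EW}.
\end{proof}

\begin{rem}
The distribution of $Y$ does not depend on the schedule.
Hence, a pointwise increase of $L$ cannot increase $\E S=c+\E L^{-1}(Y)$.
For fixed forking instants, it suffices that no $N_i$ decreases.
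This gives~\cite[Theorem~2]{BPA} without its second hypothesis.
\end{rem}

\subsection{Single Forking Parallel Tasks}
\begin{prob}
\label{prob:single}
Let $m=1$ and fix $N$.
For arbitrary $t_1>0$, determine how $\E S$ and $\E W$ depend on $t_1$ and $n_0$.
\end{prob}
We use the normalization of~\cite{BPA}, together with a symbol $b$ for the left end of the window:
\[
\alpha\triangleq c\mu N,\qquad x\triangleq\frac{n_0}N,\qquad u\triangleq\frac{t_1}c,\qquad b\triangleq(u-1)_+ .
\]

\begin{cor}[{cf.~\cite[Theorem~3]{BPA}}]
\label{cor:single}
For $x\in(0,1]$ and $u>0$,
\begin{align}
\frac1c\E S&=1+\frac1\alpha\sum_{k=1}^K\frac1k\left(1+\frac{1-x}x(1-e^{-\alpha xu})^k\right),\label{eqn:ES1}\\
\frac\mu\lambda\E W&=1+\alpha-\alpha\int_b^u(1-x)(1-e^{-\alpha xs})\,ds .\label{eqn:window}
\end{align}
\end{cor}
\begin{proof}
Equation~\eqref{eqn:ES1} is~\eqref{eqn:ES} with $\mu\tau_1=\alpha xu$.
Since $\mu L(cs)=\alpha x(s)_+$ for $s\le u$, equation~\eqref{eqn:EWint} reads
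$\frac\mu\lambda\E W=1+\alpha x+\alpha(1-x)\int_{u-1}^ue^{-\alpha x(s)_+}ds$.
The last integral equals $1-\int_b^u(1-e^{-\alpha xs})\,ds$.
\end{proof}
Integrating~\eqref{eqn:window} gives
$\frac\mu\lambda\E W-(1+\alpha)=\alpha(1-x)\big(\frac{e^{-\alpha xb}-e^{-\alpha xu}}{\alpha x}-(u-b)\big)$,
which is the expression in~\cite{BPA} for both $u\ge1$ and $u\le1$.
Thus, for real $x$, our two metrics are the functions optimized there.

\section{Optimal Single Forking}
\label{sec:opt}
Differentiating~\eqref{eqn:window} under the integral sign, we obtain
\begin{equation}
\label{eqn:D}
D(x,u)\triangleq\frac\mu{\alpha\lambda}\frac{\partial\E W}{\partial x}=\int_b^u\phi_x(s)\,ds,
\qquad
\phi_x(s)\triangleq1-\big(1+\alpha(1-x)s\big)e^{-\alpha xs}.
\end{equation}

\begin{prop}
\label{prop:sign}
The continuous function $D$ on $(0,1]\times(0,\infty)$ has the following properties.
\begin{enumerate}[(a)]
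\item It is strictly increasing in $x$.
\item For each $x$, there is a threshold $v(x)\ge0$ such that $D(x,u)$ has the sign of $u-v(x)$.
If $x\ge1/2$, then $v(x)=0$.
If $x<1/2$, then $s_x<v(x)<s_x+1$, where $\alpha xs_x$ is the positive root $z$ of $e^z=1+(1/x-1)z$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) For $s>0$, both $1+\alpha(1-x)s$ and $e^{-\alpha xs}$ are positive and strictly decreasing in $x$.

(b) For $z=\alpha xs>0$, we have
\[
\phi_x(s)=ze^{-z}\left[\frac{e^z-1}z-\left(\frac1x-1\right)\right],
\]
and $(e^z-1)/z$ increases strictly from $1$ to $\infty$.
If $x\ge1/2$, then $\phi_x$ is positive on $(0,\infty)$, and so $D>0$.
Otherwise, $\phi_x$ is negative on $(0,s_x)$ and positive on $(s_x,\infty)$.
Hence, $D<0$ for $u\le s_x$ and $D>0$ for $u\ge s_x+1$.
Between these values, the window $[b,u]$ contains $s_x$.
Moving it to the right adds positive values of $\phi_x$ and removes only negative ones.
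Thus, $D$ is strictly increasing in $u$ there, and has exactly one zero.
\end{proof}

\begin{thm}[{cf.~\cite[Theorem~4]{BPA}}]
\label{thm:single}
In Problem~\ref{prob:single}, let $x$ range over the real interval $[1/N,1]$, and let $a\triangleq c\mu$.
\begin{enumerate}[(i)]
\item $\E S$ is nondecreasing in $t_1$, and strictly increasing if $x<1$.
\item $\E S$ is strictly decreasing in $x$.
\item $\E W$ is nonincreasing in $t_1$, and strictly decreasing if $x<1$.
\item $\E W$ has a unique minimizer $x^\ast\in[1/N,1]$.
There is a threshold $v_3\ge0$ such that $x^\ast=1/N$ for $u\ge v_3$.
For $u<v_3$, the minimizer exceeds $1/N$ and is the only solution $x\in(0,1]$ of
\begin{equation}
\label{eqn:xstar}
e^{\alpha xu}=H(x,u)\triangleq
\begin{cases}
\left(\frac1x-1\right)\big((u-1)e^{\alpha x}-u\big)+\dfrac{e^{\alpha x}-1}{\alpha x^2},&u\ge1,\\[2mm]
-\left(\frac1x-1\right)+\dfrac{e^{\alpha xu}-1}{\alpha x^2u},&u\le1.
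\end{cases}
\end{equation}
If $N\le2$, then $v_3=0$.
If $N\ge3$, then $v_3$ is the only positive solution $v$ of
\begin{equation}
\label{eqn:v3}
\frac aNe^{av}+\frac{(N-1)a}N=
\begin{cases}
\left(\dfrac{a(N-1)(v-1)}N+1\right)(e^a-1),&v>1,\\[2mm]
\dfrac{e^{av}-1}v,&0<v\le1,
\end{cases}
\end{equation}
and the first case applies if and only if $\left(1-\frac aN\right)\frac{e^a-1}a>1$.
\end{enumerate}
\end{thm}
\begin{proof}
For a single fork, equation~\eqref{eqn:path} becomes
\[
S=c+\frac YN+(1-x)\min\left\{\frac Y{xN},\,t_1\right\}.
\]
The variable $Y$ is positive and unbounded, and its distribution depends on neither $x$ nor $t_1$.
This gives (i) and (ii).

The integral in~\eqref{eqn:window} has derivative $(1-x)(e^{-\alpha xb}-e^{-\alpha xu})$ with respect to $u$.
Since $b<u$, this gives (iii).

By Proposition~\ref{prop:sign}(a), the mean cost is strictly convex in $x$, so its minimizer is unique.
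Set $v_3\triangleq v(1/N)$, which is zero exactly when $N\le2$.
If $u\ge v_3$, then $D(1/N,u)\ge0$, and hence $x^\ast=1/N$.
If $u<v_3$, then $D(1/N,u)<0<D(1,u)$, and hence $x^\ast$ is the only zero of $D(\cdot,u)$.
It remains to write out the conditions $D(x,u)=0$, $D(1/N,v)=0$, and $D(1/N,1)<0$, the last of which means $v_3>1$.
The Appendix evaluates the integral~\eqref{eqn:D} and shows that they are~\eqref{eqn:xstar}, \eqref{eqn:v3}, and the stated inequality.
\end{proof}

\begin{rem}
\label{rem:range}
The statement in~\cite{BPA} selects the case of~\eqref{eqn:v3} by the inequality on $a$ and $N$, and leaves the range of $v$ implicit.
In the first case, the range is needed for uniqueness.
For $N=12$ and $a=0.08$, the left side of~\eqref{eqn:v3} minus the first expression is positive at $v=0$ and negative at $v=1$, so there is an extraneous root in $(0,1)$.
In the second case, the range can be dropped.
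For any $v>0$, that equation says $\int_0^v\phi_{1/N}(s)\,ds=0$, and the single sign change of $\phi_{1/N}$ allows only one such $v$.
For $N\le2$, it has no positive root and holds only in the limit $v\downarrow0$, in agreement with $v_3=0$.
\end{rem}

\begin{cor}
\label{cor:bounds}
In Theorem~\ref{thm:single}, let $N\ge3$, and let $y$ be the positive root of $e^y=1+(N-1)y$.
Then
\[
\frac y\mu<cv_3<\frac y\mu+c .
\]
Moreover, $x^\ast<1/2$, and $x^\ast$ is nonincreasing in $t_1$.
\end{cor}
\begin{proof}
The bounds are Proposition~\ref{prop:sign}(b) at $x=1/N$.
Since $D(1/2,u)>0$, we have $x^\ast<1/2$.
For $x\in[1/N,1]$, the conditions $x^\ast>x$, $D(x,u)<0$, and $u<v(x)$ are equivalent.
The last one is preserved when $u$ decreases, which proves the monotonicity.
\end{proof}
The approximation $cv_3\approx y/\mu$ was proposed in~\cite{BPA} for small $c\mu$.
Corollary~\ref{cor:bounds} shows that its error is less than $c$ for all $c$ and $\mu$.

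\section{Conclusions and Future Work}
\label{sec:concl}
For \emph{i.i.d.} shifted exponential execution times, the multi-forking and optimal single forking theorems of~\cite{BPA} follow from two representations.
The completion time is a piecewise linear function of a maximum of exponentials, and the mean cost is a constant plus one integral over a window of length $c$ for each batch.
Both representations use the exponential tail.
The authors of~\cite{BPA} observed similar behavior numerically for Pareto and Weibull execution times, and our proofs do not cover those cases.
It would be interesting to know which distributions lead to a single sign change as in Proposition~\ref{prop:sign}.

\appendix[The implicit equations]
An antiderivative of $\phi_x(s)$ is $s+R(s)$, where
\[
R(s)\triangleq\left(\frac1{\alpha x^2}+\left(\frac1x-1\right)s\right)e^{-\alpha xs}.
\]
Substituting $b=u-1$ for $u\ge1$ and $b=0$ for $u\le1$, we get
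\[
D(x,u)=u-b+R(u)-R(b)=\min\{u,1\}\left(1-e^{-\alpha xu}H(x,u)\right).
\]
Thus, $D(x,u)$ has the sign of $e^{\alpha xu}-H(x,u)$, which gives~\eqref{eqn:xstar}.
At $x=1/N$, we have $\alpha x=a$ and $\alpha x^2=a/N$, so that
\[
H(1/N,v)+N-1=
\begin{cases}
\left((N-1)(v-1)+\frac Na\right)(e^a-1),&v\ge1,\\[1mm]
\frac{N}{av}(e^{av}-1),&v\le1.
\end{cases}
\]
Multiplying by $a/N$, we see that $D(1/N,v)$ has the sign of the left side of~\eqref{eqn:v3} minus its right side.
At $v=1$, this difference is $a-(1-\frac aN)(e^a-1)$, which is negative exactly when $(1-\frac aN)\frac{e^a-1}a>1$.

\end{document}
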